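\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\fri}{fri}
\DeclareMathOperator{\qri}{qri}

\title{A converse to the sandwich theorem\\ for face relative interiors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The face relative interior of a convex set lies between its intrinsic core and its quasi-relative interior. For each infinite-dimensional real Banach space $X$ we determine which triples these interiors can cut out of a Cantor subset of a separable closed convex set in $X$. They are exactly the nested triples whose first set is $F_\sigma$, whose last set is $G_\delta$, and whose middle set is $F_{\sigma\delta}$ if $X$ is quasi-reflexive and analytic if it is not.

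In particular, a Banach space is quasi-reflexive if and only if all its separable closed convex subsets have Borel face relative interiors. The same dichotomy holds for the partitions of these sets by closure-equivalent faces.
\end{abstract}

\section{Introduction}

D\'iaz Mill\'an and Roshchina \cite{DMR} defined the \emph{face relative interior} $\fri C$ of a convex set $C$ as the set of points whose minimal face is dense in $C$. Their sandwich theorem places it between the intrinsic core and the quasi-relative interior,
\begin{equation}\label{eq:sandwich}
\icr C\subseteq \fri C\subseteq \qri C,
\end{equation}
and their examples show that both inclusions can be strict. They also used the new notion to partition a convex set according to the closures of its faces. We ask how much more can be said about the sets in \eqref{eq:sandwich} and about this partition when $C$ is a separable closed convex subset of a Banach space $X$.

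The outer sets in \eqref{eq:sandwich} are always simple: the first is $F_\sigma$ and the last is $G_\delta$. The behaviour of the middle one depends on whether $X$ is \emph{quasi-reflexive}, that is, whether $\dim X^{**}/X<\infty$ \cite{CivinYood}. In Section~\ref{sec:upper} we show that $\fri C$ is always analytic, and that it is $F_{\sigma\delta}$ in quasi-reflexive spaces. These include the nonreflexive space of James \cite{James51}.

Our main result is that on a Cantor set there are no further restrictions, in any infinite-dimensional $X$. Every nested triple of subsets of the Cantor set that obeys these bounds is the trace of \eqref{eq:sandwich} for a closed bounded convex subset of $X$ (Theorem~\ref{thm:converse}). Thus the face relative interior can fail to be Borel in $c_0$, in $l_1$, and in every other space that is not quasi-reflexive. The construction is given in Section~\ref{sec:construction} and applied in Section~\ref{sec:converse}. In Section~\ref{sec:partition} we use it to describe the partitions that can occur.

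The closest earlier results that we know of concern support points and extreme points. Phelps \cite{Phelps} studied the topological type of the set of support points, and the bound for $\qri C$ is essentially his. Jayne and Rogers \cite{JayneRogers} and Kaufman \cite{Kaufman87} constructed closed bounded convex sets whose extreme points do not form a Borel set (see also \cite{Kaufman93}). The idea of coding analytic sets by segments in a convex set comes from this line of work. One segment is enough to make a point nonextreme, whereas here the segments through a point must fill a dense subset of $C$, and the other two interiors must be controlled at the same time. We also use triangular systems of vectors and functionals in the manner of James \cite{James64} and of Davis and Johnson \cite{DavisJohnson}. Finally, the condition defining $\fri C$ appears in the work of Berezin and Miftakhov \cite{BM} on barycentres, which leads to a formulation of our dichotomy that does not mention faces (Corollary~\ref{cor:qr}).

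Section~\ref{sec:conclusions} records the questions that remain open.

\section{Face relative interior: definitions and upper bounds}\label{sec:upper}

Throughout, $X$ is a real Banach space, $\N=\{1,2,\dots\}$, and $\Delta=\{0,1\}^\N$ is the Cantor set. For Borel and analytic sets we refer to \cite{Kechris}.

\subsection{Notions of relative interior}

Let $C$ be convex and $x\in C$. The smallest face of $C$ containing $x$ is given by Alfsen's formula (see \cite[Proposition~4.1]{Weis}),
\begin{equation}\label{eq:face}
F_{\min}(x,C)=\{y\in C\,|\, x+\varepsilon(x-y)\in C \text{ for some }\varepsilon>0\}.
\end{equation}
We write $F(x)$ for this set when $C$ is understood. The three interiors are
\begin{align*}
\icr C&=\{x\in C\,|\, F(x)=C\},\\
\fri C&=\{x\in C\,|\, C\subseteq\overline{F(x)}\},\\
\qri C&=\{x\in C\,|\, \overline{\cone}(C-x)\text{ is a linear subspace}\},
\end{align*}
and \eqref{eq:sandwich} is part of \cite[Theorem~2.3]{DMR}. By the bipolar theorem, $x\in\qri C$ if and only if every $f\in X^*$ that attains its minimum over $C$ at $x$ is constant on $C$ (cf.\ \cite{BorweinLewis}).

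For the rest of this section $C\subseteq X$ is nonempty, separable, closed and convex, and $(a_i)$ is a dense sequence in $C$. We first recall the bounds for the two older notions.

\begin{proposition}\label{prop:outer}
The set $\icr C$ is $F_\sigma$, and the set $\qri C$ is $G_\delta$.
\end{proposition}
\begin{proof}
We may assume that there is some $x_0\in\icr C$. A point $x\in C$ lies in $\icr C$ if and only if $x_0\in F(x)$. Hence $\icr C$ is the union of the closed sets $\frac1n x_0+(1-\frac1n)C$, $n\geq 2$.

A point $x\in C$ lies outside $\qri C$ if and only if for some $i,n\in\N$ there is $f\in X^*$ with $\|f\|\leq1$, $f\geq0$ on $C-x$, and $f(a_i-x)\geq 1/n$. For fixed $i$ and $n$ this condition defines a closed set of points $x$, by weak* compactness of the dual ball.
\end{proof}

\subsection{Minimal faces in the bidual}

Let $\hat C$ be the weak* closure of $C$ in $X^{**}$, and for $x\in C$ put $\hat F(x)=F_{\min}(x,\hat C)$. Since $\hat C\cap X=C$, formula \eqref{eq:face} gives $\hat F(x)\cap X=F(x)$. Passing to $\hat F(x)$ makes compactness available. The next lemma shows that in a quasi-reflexive space it does not create any new limit points in $X$.

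\begin{lemma}\label{lem:bidual}
If $X$ is quasi-reflexive, then for each $x\in C$ there is $L>0$ such that
\[
\dist(a,F(x))\leq L(1+\|a\|)\dist(a,\hat F(x))\qquad\forall\, a\in X.
\]
\end{lemma}
\begin{proof}
Let $q:X^{**}\to X^{**}/X$ be the quotient map, and let $Y=\spn q(\hat F(x))$. Choose $y_1,\dots,y_d\in\hat F(x)$ whose images form a basis of $Y$. For small $\varepsilon>0$ the points $y_i'=x+\varepsilon(x-y_i)$ lie in $\hat F(x)$, and $qy_i'=-\varepsilon qy_i$. Therefore the convex hull $P\subseteq \hat F(x)$ of $x$ and all the $y_i,y_i'$ is bounded, say by $R$, and $q(P)$ contains the closed ball in $Y$ of some radius $\delta>0$ centred at $0$.

Take $a\in X$ and $w\in\hat F(x)$, and put $\alpha=\|qw\|\leq\|w-a\|$. If $\alpha=0$, then $w\in F(x)$. Otherwise choose $y\in P$ with $qy=-\delta qw/\alpha$. The point $w'=(\delta w+\alpha y)/(\delta+\alpha)$ belongs to $\hat F(x)\cap X=F(x)$, and
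\[
\|w'-a\|\leq\|w-a\|+\frac{\alpha}{\delta}\|y-a\|\leq\Bigl(1+\frac{R+\|a\|}{\delta}\Bigr)\|w-a\|.
\]
It remains to take the infimum over $w$.
\end{proof}

For $a\in X$ and $r>0$ let
\[
U(a,r)=\{x\in C\,|\,\dist(a,F(x))<r\}.
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $C$ be a nonempty separable closed convex subset of a Banach space $X$.
\begin{enumerate}
\item The sets $U(a,r)$ and $\fri C$ are analytic.
\item If $X$ is quasi-reflexive, then the sets $U(a,r)$ are Borel and $\fri C$ is $F_{\sigma\delta}$.
\item If $X$ is reflexive, then the sets $U(a,r)$ are $F_\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:face}, the set $U(a,r)$ is the projection of a Borel subset of $C\times C$. Since $\fri C=\bigcap_{i,m}U(a_i,1/m)$, the first assertion follows.

Define $\hat U(a,r)$ in the same way as $U(a,r)$, with $\hat F(x)$ in place of $F(x)$. It is the union, over $n\in\N$ and positive rational $\rho<r$, of the sets
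\[
\bigl\{x\in C\,\big|\,\exists\, w\in\hat C:\ \|w-a\|\leq\rho,\ x+\tfrac1n(x-w)\in\hat C\bigr\}.
\]
These are closed, because $w$ ranges over a weak* compact set and $\hat C$ is weak* closed. So $\hat U(a,r)$ is $F_\sigma$, which proves the third assertion.

Now let $X$ be quasi-reflexive. By Lemma~\ref{lem:bidual} and the inclusion $F(x)\subseteq\hat F(x)$,
\[
\fri C=\bigcap_{i,m}\hat U(a_i,1/m),
\]
so $\fri C$ is $F_{\sigma\delta}$. We also have
\[
U(a,r)=\bigcup_{\rho\in\mathbb Q\cap(0,r)}\ \bigcap_{m\in\N}\ \bigcup_{i:\,\|a_i-a\|<\rho}\hat U(a_i,1/m).
\]
Indeed, if $y\in F(x)$ and $\|y-a\|<\rho<r$, then approximating $y$ by the points $a_i$ shows that $x$ lies in the right-hand side. Conversely, if $x$ lies in the right-hand side with a given $\rho$, then Lemma~\ref{lem:bidual} yields $\dist(a,F(x))\leq\rho+L(1+\|a\|+r)/m$ for all $m$. Hence $U(a,r)$ is Borel.
\end{proof}

\section{Prescribing the closures of minimal faces}\label{sec:construction}

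We build our convex sets in a space of arrays and then map them into $X$. The map is constructed first, since it dictates which constraints we are allowed to use.

\subsection{Arrays in Banach spaces}

Let $\Omega$ be the set of real arrays $\omega=(\omega_{j,n})_{j,n\in\N}$ with $\sum_n|\omega_{j,n}|\leq1$ for every $j$. We give $\Omega$ the topology of convergence in $l_1$ norm of each row. The arrays in $\Omega$ that vanish outside the first column form a compact copy $\Omega_0$ of $[-1,1]^\N$.

We call $K\subseteq\Omega$ \emph{sum-closed} if it contains every $\omega\in\Omega$ for which there is a sequence in $K$ whose entries and row sums converge to the corresponding entries and row sums of $\omega$.

\begin{lemma}\label{lem:embed}
Suppose that either $X$ is infinite-dimensional and $\Omega'=\Omega_0$, or $X$ is not quasi-reflexive and $\Omega'=\Omega$. Then there is an injective linear map $J$ from $\spn\Omega'$ into a separable subspace of $X$ such that
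\begin{enumerate}
\item $J$ is bounded and continuous on $\Omega'$;
\item each entry $\omega\mapsto\omega_{j,n}$ has the form $g\circ J$ with $g\in X^*$;
\item $J(K)$ is closed for every sum-closed set $K\subseteq\Omega'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case take a biorthogonal sequence $(x_j,g_j)$ in $X\times X^*$ with $\|x_j\|\leq2^{-j}$, and put $J\omega=\sum_j\omega_{j,1}x_j$. The third property holds because sum-closed subsets of $\Omega_0$ are compact.

In the second case we use Helly's lemma: if $Y$ is a Banach space, $\eta\in Y^{**}$ and $\varepsilon>0$, then on any finite subset of $Y^*$ the functional $\eta$ agrees with an element of $Y$ of norm at most $\|\eta\|+\varepsilon$. List $\N\times\N$ in a sequence so that, for each $j$, the pairs $(j,1),(j,2),\dots$ appear in this order. At step $k$, with pair $(j,n)$, we make the following choices.

\begin{itemize}
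\item If $n=1$, choose $\xi_j\in X^{**}$ and $\phi_j\in X^{***}$. We require that $\|\xi_j\|<2^{-j}$, that $\xi_j$ is annihilated by all previously chosen $g_{i,m}$ and $\phi_i$, and that $\xi_j$ lies outside the span of $X$ and the previously chosen $\xi_i$. This is possible because the annihilator has finite codimension in $X^{**}$, while the span has infinite codimension. The span is closed, so we can take $\phi_j$ vanishing on it with $\phi_j(\xi_j)=1$.
\item Choose $g_{j,n}\in X^*$ with $\|g_{j,n}\|\leq\|\phi_j\|+1$ that agrees with $\phi_j$ on all $x_{i,m}$ and $\xi_i$ chosen so far.
\item Choose a finite subset $H_k$ of the unit ball of $X^*$, containing the earlier sets $H_l$, such that $\max_{h\in H_k}|h(x)|\geq\|x\|/2$ on the span of the $x_{i,m}$ chosen so far.
\item Choose $x_{j,n}\in X$ with $\|x_{j,n}\|\leq2^{-j}$ that agrees with $\xi_j$ on $H_k$ and on all $g_{i,m}$ chosen so far, including $g_{j,n}$.
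\end{itemize}

These choices give $\phi_i(\xi_j)=\delta_{ij}$, and hence $\xi_j(g_{i,m})=\delta_{ij}$, for all $i,j,m$. Since each $\phi_i$ vanishes on $X$, it follows that
\[
g_{i,m}(x_{j,n})=\begin{cases}1,& i=j\text{ and }m\leq n,\\ 0,&\text{otherwise.}\end{cases}
\]
Put $J\omega=\sum_{j,n}\omega_{j,n}x_{j,n}$. Then
\[
\|J\omega\|\leq\sum_j2^{-j}\sum_n|\omega_{j,n}|,\qquad g_{j,n}(J\omega)=\sum_{m\geq n}\omega_{j,m},
\]
which proves injectivity and the first two properties.

Let $K\subseteq\Omega$ be sum-closed, and suppose that $\omega^l\in K$ and $J\omega^l\to x$. The point $x$ lies in the closed span $E$ of the $x_{j,n}$. The entries $\omega^l_{j,n}$ converge to $\omega_{j,n}:=(g_{j,n}-g_{j,n+1})(x)$, and $\omega\in\Omega$ by Fatou's lemma. For fixed $j$ the sequence $(g_{j,n})_n$ is bounded and eventually vanishes at each $x_{i,m}$, so it tends to zero pointwise on $E$. Telescoping gives
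\[
\sum_n\omega_{j,n}=g_{j,1}(x)=\lim_l\sum_n\omega^l_{j,n}.
\]
Thus the row sums converge too, and $\omega\in K$.

It remains to check that $x=J\omega$. For $h\in\bigcup_kH_k$ we have $h(x_{j,n})=\xi_j(h)$ for all but finitely many pairs $(j,n)$. So, as a function of $\omega'\in\Omega$, the value $h(J\omega')$ differs from $\sum_j\xi_j(h)\sum_n\omega'_{j,n}$ by a fixed finite linear combination of entries. As $|\xi_j(h)|\leq2^{-j}$, dominated convergence gives $h(x)=\lim_lh(J\omega^l)=h(J\omega)$. These functionals $h$ separate the points of $E$, so $x=J\omega$.
\end{proof}

\subsection{Two kinds of blocks}

For an $F_\sigma$ set $A=\bigcup_iA_i\subseteq\Delta$, with the $A_i$ closed, put $\varphi_A=\sum_i2^{-i-1}\mathbf 1_{A_i}$. This is an upper semicontinuous function with values in $[0,\frac12]$, and it is positive exactly on $A$. Recall that every upper semicontinuous function $\Delta\to[0,\frac12]$ is the infimum of a sequence of continuous functions $\Delta\to(0,\frac12]$.

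A \emph{block} consists of a vector space $V$, a countable family $(p_s)_{s\in S}$ of seminorms on $V$, and upper semicontinuous functions $\gamma_s:\Delta\to[0,\frac12]$, $s\in S$. For each block we fix continuous functions $\bar c_{s,n}:\Delta\to(0,\frac12]$ with $\inf_n\bar c_{s,n}=\gamma_s$, and define
\begin{align*}
D&=\{(z,c)\in V\times[0,1]^{S\times\N}\,|\, p_s(z)\leq c_{s,n}\ \ \forall\, s,n\},\\
D^0&=\{0\}\times[0,1]^{S\times\N},\\
D(t)&=\{(z,c)\in D\,|\, c\leq\lambda\bar c(t)\text{ for some }\lambda>0\},\qquad t\in\Delta.
\end{align*}
Inequalities between families of numbers are understood coordinatewise.

Fix sets $A\subseteq B\subseteq\Delta$, where $A$ is $F_\sigma$. We want $D(t)$ to be dense in $D$ exactly when $t\in B$. When $B$ is $F_\sigma$, one scalar variable is enough.

\begin{definition}[Scalar block]
Let $B$ be $F_\sigma$. Take $V=\R$, the single seminorm $p(z)=|z|$, and $\gamma=\max\{\varphi_A,\varphi_B\}$.
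\end{definition}

For analytic sets we use flows on the tree $S=\N^{<\N}$ of finite words. We write $|s|$ for the length of a word, $sr$ for concatenation, and $s\preceq r$ if $s$ is an initial segment of the finite or infinite word $r$. A \emph{flow} is a function $z:S\to\R$ such that $z(s)=\sum_nz(sn)$ for every $s$, with absolute convergence. For instance, each $y\in\N^\N$ gives the flow $\mathbf 1_y$ that equals $1$ on the initial segments of $y$ and $0$ elsewhere. Put
\[
p_s(z)=\sup_{k\geq|s|}\ \sum_{r\succeq s,\ |r|=k}|z(r)|.
\]

If $B$ is analytic, there are trees $T_t\subseteq S$, $t\in\Delta$, containing the empty word, such that $\{t\,|\,s\in T_t\}$ is clopen for each $s$, and $t\in B$ if and only if $T_t$ has an infinite branch \cite[Section~25.A]{Kechris}. An \emph{exit word} for $t$ is a word outside $T_t$ whose proper initial segments all lie in $T_t$. A \emph{checkpoint} for $t$ is a concatenation of one or more exit words. No exit word is an initial segment of another, so this decomposition is unique. For fixed $s$, the set of $t$ for which $s$ is a checkpoint is clopen.

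\begin{definition}[Flow block]
Let $B$ be analytic, and fix numbers $\kappa_s\in(0,\frac12]$ with $\sum_{s\in S}\kappa_s<\infty$. Take the space $V$ of flows with $p_\emptyset(z)<\infty$, the seminorms $p_s$ above, and
\[
\gamma_s(t)=\begin{cases}\max\{\varphi_A(t),\kappa_s\},& s\text{ is a checkpoint for }t,\\ \frac12,&\text{otherwise.}\end{cases}
\]
\end{definition}

In both blocks $\gamma_s\geq\varphi_A$ for all $s$, and $D\neq D^0$. We regard $D$ as a subset of $\Omega$, with the induced topology, as follows. Each scalar coordinate occupies the first entry of its own row, the other entries being zero. A flow $z$ occupies the rows $(z(sn))_{n\in\N}$, $s\in S$. Then $z(\emptyset)$ is a row sum, and each remaining flow equation equates an entry with a row sum. The constraint $p_s(z)\leq c_{s,n}$ is a family of non-strict inequalities, each involving finitely many values of $z$. Hence $D$ and $D^0$ are sum-closed. For the scalar block they lie in $\Omega_0$.

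\begin{lemma}\label{lem:block}
For either block, $D(t)$ is dense in $D$ if $t\in B$, and $D(t)$ is a dense subset of $D^0$ if $t\notin B$.
\end{lemma}
\begin{proof}
Since all $\bar c_{s,n}(t)$ are positive, $D(t)$ contains every $(0,c)\in D^0$ with $c$ finitely supported, and these points are dense in $D^0$. Moreover, every $(z,c)\in D(t)$ satisfies
\begin{equation}\label{eq:capacity}
p_s(z)\leq\lambda\gamma_s(t)\qquad\forall\, s\in S
\end{equation}
for some $\lambda>0$. For the scalar block, $t\notin B$ gives $\gamma(t)=0$ and hence $z=0$, while $t\in B$ gives $\gamma(t)>0$ and hence $D(t)=D$. We turn to the flow block.

Suppose that $t\notin B$, and let $(z,c)\in D(t)$. We must show that $z=0$. Since $\varphi_A(t)=0$, inequality \eqref{eq:capacity} gives $|z(r)|\leq\lambda\kappa_r$ at every checkpoint $r$. As $T_t$ has no infinite branch, every infinite word begins with an exit word, and therefore has infinitely many checkpoints among its initial segments. Fix $s\in S$ and $l\geq|s|$, and for $u\succeq s$ put
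\[
m(u)=\sum\{|z(r)|\,:\, r\text{ is a checkpoint},\ r\succeq u,\ |r|\geq l\}.
\]
If $|z(u)|>m(u)$, then $u$ is not a checkpoint of length at least $l$. In addition, $|z(un)|>m(un)$ for some $n$, because $|z(u)|\leq\sum_n|z(un)|$ and $\sum_nm(un)\leq m(u)$. So $|z(s)|>m(s)$ would produce an infinite word with no checkpoint of length at least $l$ among its initial segments, which is impossible. Thus
\[
|z(s)|\leq m(s)\leq\lambda\sum_{|r|\geq l}\kappa_r,
\]
and letting $l\to\infty$ we obtain $z(s)=0$.

Now suppose that $t\in B$, and let $y^*$ be an infinite branch of $T_t$. Every word $r$ extends to an infinite word $y_r$ with only finitely many checkpoints among its initial segments. Indeed, if there is a checkpoint $r'\succeq r$, take $y_r=r'y^*$. A longer checkpoint in $y_r$ would, by uniqueness of decomposition, force $y^*$ to begin with an exit word. If there is no such $r'$, any extension of $r$ will do. In particular,
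\begin{equation}\label{eq:goodbranch}
\inf_{s\preceq y_r}\gamma_s(t)>0\qquad\forall\, r\in S.
\end{equation}

Let $(z,c)\in D$ and $k\in\N$. Choose $M\geq k$ so that the set $G=\{1,\dots,M\}^k$ satisfies $\sum_{r\in\N^k\setminus G}|z(r)|<1/k$. Let $S_0$ be the finite set of initial segments of words in $G$. Let $S_1$ be the set of initial segments of length greater than $k$ of the words $y_r$, $r\in G$. Define
\[
z'=\sum_{r\in G}z(r)\mathbf 1_{y_r},\qquad
c'_{s,n}=\begin{cases}c_{s,n},& s\in S_0,\\ 1,& s\in S_1,\\ 0,&\text{otherwise.}\end{cases}
\]
We have $p_s(z')=\sum\{|z(r)|:r\in G,\ s\preceq y_r\}$. This is at most $p_s(z)$ for $s\in S_0$, at most $1$ for $s\in S_1$, and zero for all other $s$. So $(z',c')\in D$. By \eqref{eq:goodbranch} the numbers $\gamma_s(t)$, $s\in S_0\cup S_1$, are bounded away from zero, and hence $(z',c')\in D(t)$.

For $|s|<k$ the flow equations give
\[
\sum_n|z(sn)-z'(sn)|\leq\sum_{r\in\N^k\setminus G}|z(r)|<\frac1k.
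\]
Each word belongs to $S_0$ once $k$ is large enough. Therefore $(z',c')\to(z,c)$ as $k\to\infty$.
\end{proof}

\subsection{Assembling the blocks}

The next theorem contains all of our lower bounds.

\begin{theorem}\label{thm:construction}
Let $A\subseteq Q\subseteq\Delta$, where $A$ is $F_\sigma$ and $Q$ is $G_\delta$, and let $A\subseteq B_k\subseteq\Delta$ for $k\in\N$. Suppose that either
\begin{enumerate}
\item $X$ is infinite-dimensional and all $B_k$ are $F_\sigma$, or
\item $X$ is not quasi-reflexive and all $B_k$ are analytic.
\end{enumerate}
Then there are a separable closed bounded convex set $C\subseteq X$, compact in the first case, a homeomorphic embedding $e:\Delta\to C$, and pairwise distinct closed sets $C_I\subseteq C$, $I\subseteq\N$, with $C_\N=C$, such that
\[
e^{-1}(\icr C)=A,\qquad e^{-1}(\qri C)=Q,
\]
and for every $t\in Q$
\begin{equation}\label{eq:closures}
\overline{F_{\min}(e(t),C)}=C_{I(t)},\qquad\text{where } I(t)=\{k\,|\,t\in B_k\}.
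\end{equation}
\end{theorem}
\begin{proof}
We first choose a continuous injection $\bar b:\Delta\to[0,\frac12]^\N$ such that
\begin{equation}\label{eq:b}
t\in A\iff\inf_n\bar b_n(t)>0,\qquad t\in Q\iff\bar b_n(t)>0\ \ \forall\, n.
\end{equation}
Write $A=\bigcup_iA_i$ with $A_i$ closed and increasing, and $Q=\bigcap_iQ_i$ with $Q_i$ open. As the coordinates of $\bar b$ take three sequences of continuous functions:
\begin{itemize}
\item a sequence with values in $(0,\frac12]$ and infimum $\varphi_A$;
\item for each $i$, a function into $[0,\frac12]$ that equals $\frac12$ on $A_i$ and is positive exactly on $Q_i$;
\item the functions $t\mapsto(1+t_i)/4$.
\end{itemize}
At a point of $A$ the functions in the second sequence are all positive and eventually equal $\frac12$, so \eqref{eq:b} holds. The third sequence ensures injectivity.

For each $k$ take the block for the pair $A\subseteq B_k$, scalar in the first case and flow in the second. Denote its data by $D_k$, $D_k(t)$ and $\bar c^{\,k}$. Put
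\[
K=[0,1]^\N\times\prod_{k\in\N}D_k,
\]
and write its points as $x=(b,(z^k,c^k)_k)$. For $I\subseteq\N$ let
\[
K_I=\{x\in K\,|\,z^k=0\ \ \forall\, k\notin I\}.
\]
Using separate rows for separate factors, we regard these sets as pairwise distinct sum-closed convex subsets of $\Omega$, contained in $\Omega_0$ in the first case. Let $J$ be given by Lemma~\ref{lem:embed}, and define
\[
C=J(K),\qquad C_I=J(K_I),\qquad x_t=\bigl(\bar b(t),(0,\bar c^{\,k}(t))_k\bigr),\qquad e(t)=Jx_t.
\]
The sets $C$ and $C_I$ have the required topological properties by that lemma. The map $e$ is a continuous injection of a compact space, hence an embedding. Since $J$ is linear and injective, it carries minimal faces of $K$ onto minimal faces of $C$.

Call the coordinates of $b$ and of all the $c^k$ the \emph{capacities} of $x$, and denote their family by $u(x)$. We claim that if $x\in K_\emptyset$ and $u(x)\leq\frac12$, then
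\begin{equation}\label{eq:faceK}
F_{\min}(x,K)=\{y\in K\,|\,u(y)\leq\lambda u(x)\text{ for some }\lambda\geq1\}.
\end{equation}
The point $x+\varepsilon(x-y)$ has capacities $(1+\varepsilon)u(x)-\varepsilon u(y)$, and its $z$-components are those of $y$ multiplied by $-\varepsilon$. If this point lies in $K$, its capacities are nonnegative, so $u(y)\leq(1+1/\varepsilon)u(x)$. Conversely, if $u(y)\leq\lambda u(x)$ and $\varepsilon=1/(2\lambda)$, then
\[
\varepsilon u(y)\leq(1+\varepsilon)u(x)-\varepsilon u(y)\leq1.
\]
Since the seminorm constraints are homogeneous, $x+\varepsilon(x-y)\in K$. This proves \eqref{eq:faceK}.

The set $K$ contains a point with all capacities equal to $1$. So by \eqref{eq:faceK}, $x_t\in\icr K$ if and only if the capacities of $x_t$ are bounded away from zero. By \eqref{eq:b} and the inequalities $\bar c^{\,k}_{s,n}\geq\varphi_A$, this happens exactly when $t\in A$. Likewise, the point $o\in K_\emptyset$ with all capacities equal to $\frac12$ belongs to $\icr K$.

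If $t\notin Q$, then $\bar b_n(t)=0$ for some $n$. The coordinate $b_n$ is given by an element of $X^*$ that is nonconstant on $C$ and attains its minimum over $C$ at $e(t)$. Hence $e(t)\notin\qri C$.

Let $t\in Q$, and suppose that $f\in X^*$ attains its minimum over $C$ at $e(t)$. All capacities of $x_t$ lie in $(0,\frac12]$, so each of them separately can be moved in both directions within the cube $K_\emptyset$. It follows that $f\circ J$ does not change when finitely many capacities are changed. By continuity $f(Jo)=f(e(t))$. Thus $f$ attains its minimum at $Jo\in\icr C$, and so it is constant on $C$. We conclude that $e(t)\in\qri C$.

Finally, for $t\in Q$ formula \eqref{eq:faceK} shows that $F_{\min}(x_t,K)$ is contained in
\[
[0,1]^\N\times\prod_kD_k(t).
\]
It also contains every point of this product that differs from $x_t$ in only finitely many coordinates $b_n$ and finitely many blocks. By Lemma~\ref{lem:block} it is therefore a dense subset of $K_{I(t)}$. Since $J$ is continuous on $K$ and $C_{I(t)}$ is closed, \eqref{eq:closures} follows.
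\end{proof}

\section{The converse of the sandwich theorem}\label{sec:converse}

\begin{definition}
A triple $(A,B,Q)$ of subsets of $\Delta$ \emph{occurs in} $X$ if there are a separable closed convex set $C\subseteq X$ and a homeomorphic embedding $e:\Delta\to C$ such that
\[
A=e^{-1}(\icr C),\qquad B=e^{-1}(\fri C),\qquad Q=e^{-1}(\qri C).
\]
\end{definition}

\begin{theorem}[Converse sandwich]\label{thm:converse}
Let $X$ be an infinite-dimensional Banach space. A triple $(A,B,Q)$ occurs in $X$ if and only if $A\subseteq B\subseteq Q$, the set $A$ is $F_\sigma$, the set $Q$ is $G_\delta$, and
\begin{enumerate}
\item $B$ is $F_{\sigma\delta}$, when $X$ is quasi-reflexive;
\item $B$ is analytic, when $X$ is not quasi-reflexive.
\end{enumerate}
The set $C$ can always be chosen bounded, and it can be chosen compact whenever $B$ is $F_{\sigma\delta}$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{eq:sandwich}, Proposition~\ref{prop:outer} and Theorem~\ref{thm:upper}, since the classes involved are preserved by continuous preimages.

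For sufficiency we apply Theorem~\ref{thm:construction}. If $B$ is $F_{\sigma\delta}$, we use its first case, with $F_\sigma$ sets $B_k$ whose intersection is $B$. Otherwise we use its second case, with $B_k=B$ for all $k$. For $t\notin Q$ we have $e(t)\notin\fri C$ by \eqref{eq:sandwich}. For $t\in Q$, equation \eqref{eq:closures} shows that $e(t)\in\fri C$ if and only if $I(t)=\N$, that is, if and only if $t\in B$.
\end{proof}

\begin{example}
Take $A=\emptyset$ and $Q=\Delta$. If $B$ is $F_{\sigma\delta}$ but not $G_{\delta\sigma}$, we obtain a compact convex subset of $l_2$ whose face relative interior is not $G_{\delta\sigma}$. If $B$ is analytic but not Borel, we obtain a closed bounded convex subset of $c_0$ whose face relative interior is not Borel. In both examples the whole Cantor set $e(\Delta)$ lies in $\qri C\setminus\icr C$.
\end{example}

Berezin and Miftakhov \cite[Theorem~1]{BM} proved that a point of a compact convex set in a Fr\'echet space is the barycentre of a measure with full support exactly when the set \eqref{eq:face} is dense. Their argument also applies to our bounded sets, and we repeat it in the next proof.

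\begin{corollary}\label{cor:qr}
For a Banach space $X$ the following are equivalent.
\begin{enumerate}
\item $X$ is quasi-reflexive.
\item Every separable closed convex set $C\subseteq X$ has an $F_{\sigma\delta}$ face relative interior.
\item Every separable closed bounded convex set $C\subseteq X$ has a Borel face relative interior.
\item For every separable closed bounded convex set $C\subseteq X$, the barycentres of the Borel probability measures with support $C$ form a Borel set.
\end{enumerate}
\end{corollary}
\begin{proof}
The first three statements are equivalent by Theorems~\ref{thm:upper} and~\ref{thm:converse}. It remains to see that the set of barycentres in the last statement is $\fri C$.

Let $\mu$ have support $C$ and barycentre $x$, and let $W$ be a closed ball centred at a point of $C$. The normalised restriction of $\mu$ to $W$ has a barycentre $y\in C\cap W$. Either $x=y$, or $x=\mu(W)y+(1-\mu(W))y'$ with $y'\in C$ and $0<\mu(W)<1$. In both cases $y\in F(x)$, so $x\in\fri C$.

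Conversely, if $x\in\fri C$, choose points $y_i\in F(x)$ dense in $C$, and write $x=\theta_iy_i+(1-\theta_i)y_i'$ with $y_i'\in C$ and $0<\theta_i<1$. The measure $\sum_i2^{-i}(\theta_i\delta_{y_i}+(1-\theta_i)\delta_{y_i'})$ has support $C$ and barycentre $x$.
\end{proof}

\section{Partitions by closure-equivalent faces}\label{sec:partition}

By \cite[Theorem~5.5]{DMR}, a convex set $C$ is partitioned into the sets $\bigcup_E\fri E$, where in each union $E$ runs over the faces of $C$ with a given closure. We call the nonempty sets of this form \emph{cells}. If $E$ is a face of $C$ and $x\in E$, then $F_{\min}(x,E)=F(x)$, so $x\in\fri E$ if and only if $\overline{F(x)}=\overline E$. Consequently, $x$ and $y$ lie in the same cell exactly when $\overline{F(x)}=\overline{F(y)}$.

We say that a partition is \emph{generated} by a countable family of sets if two points lie in the same class exactly when they belong to the same members of the family.

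\begin{theorem}\label{thm:partition}
Let $X$ be an infinite-dimensional Banach space.
\begin{enumerate}
\item The partition of a separable closed convex set $C\subseteq X$ into cells is generated by countably many analytic sets. They can be chosen Borel if $X$ is quasi-reflexive, and $F_\sigma$ if $X$ is reflexive.
\item For every partition of $\Delta$ generated by countably many $F_\sigma$ sets, there are a compact convex set $C\subseteq X$ and a homeomorphic embedding $e:\Delta\to\qri C$ such that the classes are exactly the nonempty preimages of cells.
\item If $X$ is not quasi-reflexive, the same holds for every partition of $\Delta$ generated by countably many analytic sets, with $C$ separable, closed and bounded in place of compact.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(a_i)$ be dense in $C$. The closed set $\overline{F(x)}\subseteq C$ determines, and is determined by, the distances $\dist(a_i,F(x))$. So the sets $U(a_i,r)$ with $r$ positive and rational generate the partition into cells, and the first assertion follows from Theorem~\ref{thm:upper}.

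For the other two, apply Theorem~\ref{thm:construction} to the generating sets $B_k$, with $A=\emptyset$ and $Q=\Delta$. By \eqref{eq:closures}, the points $e(t)$ and $e(t')$ lie in the same cell if and only if $I(t)=I(t')$.
\end{proof}

In a quasi-reflexive space, then, the cells of a separable closed convex set are the fibres of a Borel map into $\Delta$. In any other space a single cell can be more complicated than any face relative interior of such a set, as the last example shows.

\begin{example}
Let $X$ be not quasi-reflexive, and let $P\subseteq\Delta$ be analytic but not Borel. Identify $\Delta$ with $\Delta\times\Delta$, and consider the partition generated by $P\times\Delta$ and $\Delta\times P$. One of its classes is $P\times(\Delta\setminus P)$, which is neither analytic nor coanalytic. By Theorem~\ref{thm:partition}, some separable closed bounded convex subset of $X$ has a cell that is neither analytic nor coanalytic.
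\end{example}

\section{Conclusions}\label{sec:conclusions}

For separable closed convex sets in an infinite-dimensional Banach space, the sandwich theorem and the bounds of Section~\ref{sec:upper} are the only restrictions on how the three interiors meet a Cantor set. The intrinsic core and the quasi-relative interior have the same possible traces in all such spaces, while the face relative interior detects whether $X^{**}/X$ is finite-dimensional.

Theorem~\ref{thm:partition} identifies exactly which partitions of $\Delta$ occur when $X$ is reflexive and when $X$ is not quasi-reflexive. For the remaining spaces, such as the James space, we have shown that all partitions generated by countably many $F_\sigma$ sets occur, and that every partition that occurs is generated by countably many Borel sets. We do not know the exact class. It would also be interesting to find the analogue of Corollary~\ref{cor:qr} for Fr\'echet spaces.

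\end{document}
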